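\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Concentration for Robust and Parallel Bayesian Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian model selection can be made parallel and resistant to outliers by splitting the data and taking the geometric median of the subset posteriors. Zhang, Lam and Lin showed that this median concentrates on the true model and its parameters, with an error probability exponentially small in the number of subsets. We give a short, self-contained proof of their theorem with the same error bound. One event, that most subset posteriors lie near the truth, controls both the model and the parameters, and a union bound estimates its probability. The proof needs no hypothesis tests, no Hilbert space geometry of the median and no Chernoff bound. For the normal linear model it needs no covering argument either.
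\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}
\label{sec:intro}

A Bayesian chooses among competing models by comparing their posterior probabilities. The leading example is the choice of predictors in the normal linear model
\begin{equation}
Y_i=X_i^T\beta+\sigma\xi_i,\qquad \xi_i\sim N(0,1),\label{linmod}
\end{equation}
where $X_i\in\mathbb R^D$ is independent of $\xi_i$. The posterior is expensive to compute on a large sample, and one outlier can ruin it. Building on \cite{minsker15,minsker14,wang14}, Zhang, Lam and Lin \cite{zll} addressed both problems by computing posteriors on disjoint subsets and taking their geometric median.

Their main result \cite[Theorem 3]{zll} gives exponential concentration of this median. Its proof has three substantial inputs. The first is the theory of Hellinger tests of Le Cam and Birg\'e, as used in \cite{ggv}. The second is Minsker's theorem \cite{minsker15}, which combines a first-order analysis of the median in Hilbert space with a Chernoff bound. The third is a separate concentration theorem for the parameter posterior \cite{minsker14}. The aim of this paper is to prove the result without any of them.

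The elementary estimates we use have precedents, and all are proved below. The lower bound on the marginal likelihood is that of Ghosal, Ghosh and van der Vaart \cite[Lemma 8.1]{ggv}. For \eqref{linmod} we split off a square root of the maximized likelihood, a device of Walker and Hjort \cite{wh}. For general likelihoods we use Walker's square-root recursion \cite{walker}, which was applied to rates in \cite{wlp} and, closest to our setting, by Martin and Hong \cite{mh}. The triangle inequality bound for medians is standard \cite{minsker15,hs}, and a majority of successful subsets is used for variable selection in \cite{wang14}.

Our contribution is a shorter route from these estimates to the theorem, based on two observations. First, a subset posterior that is concentrated near the truth remains so after conditioning on the true model. The parameter statement therefore needs no probabilistic argument of its own. Second, a successful subset gives the wrong models exponentially small mass, so a constant factor lost in the median step is harmless. We use this freedom to tolerate more failed subsets than \cite{zll} does. The stated error probability then follows from a union bound over the possible sets of failures.

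For \eqref{linmod} we obtain the whole theorem as stated in \cite{zll}. For arbitrary likelihoods we obtain its first two parts as stated, and its third part under a mild condition that every nonincreasing rate satisfies. An example in the Appendix shows that, in this generality, the third part is false without some such condition.

\section{BAYESIAN MODEL SELECTION}
\label{sec:setting}

The parameter space $\mathcal S$ is a disjoint union of models $M_1,\ldots,M_K$, with $K\geq2$, and carries a prior $\Pi$. Each $\theta\in\mathcal S$ specifies a conditional density of the response. Together with the true law of the covariates, this defines a distribution $P_\theta$ for $Z=(X,Y)$, with a jointly measurable density $p_\theta(z)$. The observations are independent draws from $P_0=P_{\theta_0}$, where $\theta_0\in M_1$. We write
\[
\Lambda_t(\theta)=\prod_{i=1}^t\frac{p_\theta(Z_i)}{p_0(Z_i)},\qquad I_t(A)=\int_A\Lambda_t\,\mathrm d\Pi,
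\]
so that $\Pi(A\mid Z_1,\ldots,Z_t)=I_t(A)/I_t(\mathcal S)$. The Hellinger distance is given by $d_H(p,p')^2=1-\int\sqrt{pp'}$, and we abbreviate $h(\theta)=d_H(p_\theta,p_0)\leq1$.

As in \cite{zll}, let $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$ and $u_n:=n\varepsilon_n^2\to\infty$. We assume that there are constants $C,\epsilon_*>0$ and measurable sets $\mathcal S_n\subseteq\mathcal S$ with the following properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item Every $(\varepsilon_n/2)$-separated subset of $\{p_\theta:\theta\in\mathcal S_n\}$, under $d_H$, has at most $e^{u_n}$ elements.
\item $\Pi(\mathcal S\setminus\mathcal S_n)\leq e^{-(C+4)u_n}$.
\item $\Pi(B_n)\geq e^{-Cu_n}$, where $B_n=\{\theta:P_0\ell_\theta\leq\varepsilon_n^2,\ P_0\ell_\theta^2\leq\varepsilon_n^2\}$ and $\ell_\theta=\log(p_0/p_\theta)$.
\item $h(\theta)>\epsilon_*$ for every $\theta\notin M_1$.
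\end{enumerate}
The second moment in (A3) is printed without its logarithm in \cite{zll}. This is a misprint for the condition of \cite{ggv}, since by Jensen's inequality the printed set is empty for large $n$.

We call the problem \emph{regular} if the likelihood is that of \eqref{linmod}, or if $\varepsilon_{n+1}=O(\varepsilon_n)$.

\section{DIVIDE-AND-CONQUER AND THE GEOMETRIC MEDIAN}
\label{sec:method}

Split $N=Rs$ observations into $R$ subsets of size $s$, and let $\Pi_j$ be the posterior from subset $j$. As in the theory of \cite{zll}, the subset likelihood is not raised to a power. Put
\[
\pi_j=(\Pi_j(M_1),\ldots,\Pi_j(M_K)),\qquad \mu_j=\Pi_j(\,\cdot\mid M_1).
\]
A geometric median of points $x_1,\ldots,x_R$ under a distance $d$ is a minimizer of $y\mapsto\sum_jd(y,x_j)$.

Let $\pi_*$ be a geometric median of the $\pi_j$ among probability vectors, under the Euclidean distance $d_E$. Its target is $\mathbf e_1=(1,0,\ldots,0)$. For a probability vector $w$, the sum $w_2^2+\cdots+w_K^2$ lies between $(1-w_1)^2/(K-1)$ and $(1-w_1)^2$, so
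\begin{equation}
\sqrt{\tfrac K{K-1}}\,(1-w_1)\leq d_E(w,\mathbf e_1)\leq\sqrt2\,(1-w_1).\label{simplex}
\end{equation}

For the parameters, let $k$ be a measurable characteristic kernel on $M_1$, with reproducing kernel Hilbert space $\mathbb H$. Set $\rho_k(\theta,\theta')=\|k(\cdot,\theta)-k(\cdot,\theta')\|_{\mathbb H}$ and
\[
\|\mu-\mu'\|_{\mathcal F_k}=\Big\|\int k(\cdot,\theta)\,\mathrm d(\mu-\mu')(\theta)\Big\|_{\mathbb H}.
\]
Let $\mu_*$ be a geometric median of the $\mu_j$ among probability measures on $M_1$, under this distance. Its target is the point mass $\delta_0$ at $\theta_0$.

\section{CONCENTRATION AND ROBUSTNESS}
\label{sec:theory}

We begin with the only fact about posteriors that the argument requires.

\begin{thm}[A Single Subset]\label{thm single}
Assume (A1)--(A3). Let $\lambda=1$ or, if the problem is regular, let $\lambda\geq1$ be any constant. There is a constant $T$ such that, for all sufficiently large $s$,
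\begin{equation}
\Pi(h>T\varepsilon_s\mid Z_1,\ldots,Z_s)\leq e^{-\lambda u_s}\label{good}
\end{equation}
with probability at least $1-2/u_s$.
\end{thm}

Theorem \ref{thm single} is proved in the Appendix. The posterior mass in \eqref{good} is exponentially small, although the failure probability is only polynomially small. Bounding the expected posterior mass, as in \cite{zll}, loses this distinction.

The next statement is Theorem 3 of \cite{zll}. Define
\[
C_\alpha=\frac{1-\alpha}{\sqrt{1-2\alpha}}\geq1,\qquad
\psi(a,q)=(1-a)\log\frac{1-a}{1-q}+a\log\frac aq.
\]

\begin{thm}[Concentration of the Medians]\label{thm main}
Assume (A1)--(A4). Fix $\delta,L>0$, and let
\[
q=\frac{\sqrt2}{C^2u_s\delta}+\frac{2\sqrt2e^{-Lu_s}}{\delta}+\frac{2\sqrt2e^{-2u_s}}{\delta}.
\]
For all sufficiently large $s$, all $R\geq1$, and all $\alpha,\nu$ with $q<\alpha<1/2$ and $0\leq\nu<(\alpha-q)/(1-q)$, the following hold with
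\[
b=\exp\Big\{-R(1-\nu)\,\psi\Big(\frac{\alpha-\nu}{1-\nu},q\Big)\Big\}.
\]
\begin{enumerate}[leftmargin=*]
\item $P_0^N\big(d_E(\pi_*,\mathbf e_1)>C_\alpha\delta\big)\leq b$.
\item $P_0^N\big(\pi_*(M_1)<1-C_\alpha\delta\sqrt{(K-1)/K}\big)\leq b$.
\item Suppose that there are constants $\tilde C,\gamma,\tilde K>0$ such that
\begin{equation}
d_H(p_\theta,p_{\theta'})\geq\tilde C\rho_k(\theta,\theta')^\gamma\quad\text{and}\quad e^{-\tilde Ku_n/2}\leq\varepsilon_n\label{kernel}
\end{equation}
for all $\theta,\theta'\in M_1$ and all $n$. If $\tilde K>2\gamma$, suppose that the problem is regular. Then, for a constant $\tilde T$ that does not depend on $s$, $R$ or $\nu$,
\[
P_0^N\Big(\pi_*(M_1)>1-C_\alpha\delta\sqrt{\tfrac{K-1}K},\ \ \|\mu_*-\delta_0\|_{\mathcal F_k}\leq C_\alpha\tilde T\varepsilon_s^{1/\gamma}\Big)\geq1-b.
\]
\end{enumerate}
\end{thm}

In \cite{zll}, the lower bound in Result 3 is $1-b-e^{-R\psi(\alpha,q)}$, and there is an additional hypothesis on a quantity $\tilde q$. We need neither the extra error term nor that hypothesis.

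The same proof covers contaminated data, the subject of \cite[Theorem 4]{zll}.

\begin{thm}[Robustness]\label{thm robust}
Theorem \ref{thm main} remains true if, after the data are drawn, the posteriors of at most $\nu R$ subsets are altered arbitrarily.
\end{thm}

\noindent\textbf{Proofs of Theorems \ref{thm main} and \ref{thm robust}.}

We use one consequence of the triangle inequality, Lemma \ref{lemma median} in the Appendix: if at least a fraction $1/2+\eta$ of the points lie within $r$ of a target, then their median lies within $r/\eta$ of it.

Fix $\alpha$ for now, and put
\[
\eta=\frac{1-2\alpha}4,\qquad\tau=\frac2{u_s},\qquad c=\max\{1,\sqrt2\,C^2\delta\}.
\]
Then $\alpha+\eta=1/2-\eta$ and $\tau\leq cq$. In Theorem \ref{thm single}, take $\lambda=1$ for Results 1 and 2, and $\lambda=\max\{1,\tilde K/(2\gamma)\}$ for Result 3. Let $s$ be so large that Theorem \ref{thm single} applies, $T\varepsilon_s\leq\epsilon_*$, and
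\begin{equation}
2c\tau^\eta\leq1,\qquad\sqrt2\,e^{-u_s}<\eta\delta.\label{large}
\end{equation}

Call a subset \emph{good} if it is unaltered and its posterior satisfies \eqref{good}. Let $G$ be the event that at least $(1/2+\eta)R$ subsets are good. If $G$ fails, then more than $(\alpha+\eta-\nu)R$ of the original, independent subsets violate \eqref{good}. There are at most $2^R$ possibilities for the set of violators, so
\[
P_0^N(G^c)\leq\big(2\tau^{\alpha+\eta-\nu}\big)^R\leq\big(2c\tau^\eta q^{\alpha-\nu}\big)^R\leq q^{(\alpha-\nu)R}\leq b.
\]
The last inequality holds because $a=(\alpha-\nu)/(1-\nu)$ lies in $(q,1)$, which gives $\psi(a,q)\leq a\log(1/q)$. We now check all three conclusions on $G$.

\emph{Proof of 1 and 2.}
By (A4), the ball $U=\{h\leq T\varepsilon_s\}$ lies in $M_1$. A good subset therefore has $d_E(\pi_j,\mathbf e_1)\leq\sqrt2e^{-u_s}$, by \eqref{simplex}. Lemma \ref{lemma median} and \eqref{large} give
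\begin{equation}
\sqrt{\tfrac K{K-1}}\,\big(1-\pi_*(M_1)\big)\leq d_E(\pi_*,\mathbf e_1)\leq\frac{\sqrt2\,e^{-u_s}}\eta<C_\alpha\delta.\label{model}
\end{equation}

\emph{Proof of 3.}
Since $U\subseteq M_1$, conditioning on $M_1$ can only increase the mass of $U$. A good subset therefore has $\mu_j(U^c)\leq e^{-\lambda u_s}\leq\varepsilon_s^{1/\gamma}$. By \eqref{kernel} and $h\leq1$,
\[
\|\mu_j-\delta_0\|_{\mathcal F_k}\leq\int\rho_k(\theta,\theta_0)\,\mathrm d\mu_j\leq\int(h/\tilde C)^{1/\gamma}\,\mathrm d\mu_j\leq\frac{T^{1/\gamma}+1}{\tilde C^{1/\gamma}}\,\varepsilon_s^{1/\gamma}.
\]
Lemma \ref{lemma median} gives the bound on $\mu_*$, with $\tilde T=(T^{1/\gamma}+1)/(\eta\tilde C^{1/\gamma})$. The bound \eqref{model} holds on the same event.

\emph{Uniformity in $\alpha$.}
The threshold for $s$ depends on $\alpha$ only through \eqref{large}, so one threshold serves for all $\eta\geq\delta^2/32$. If $\eta<\delta^2/32$, then $C_\alpha\delta>\delta/(4\sqrt\eta)>\sqrt2$, and the assertions about $\pi_*$ hold surely, by \eqref{simplex}. For such an $\alpha$, the assertion about $\mu_*$ has been proved for all but finitely many $s$. Enlarging $\tilde T$ covers these, because $\|\mu_*-\delta_0\|_{\mathcal F_k}\leq\tilde C^{-1/\gamma}$ always.\hfill$\square$

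\medskip
The factor $c$ also closes a small gap. The Appendix of \cite{zll} applies its Lemma 1 with constant $1$ in the exponent and constant $C$ in the failure probability, which is justified only for $C\leq1$. The argument above yields the stated $q$, including its factor $C^{-2}$, for every $C$.

\section{CONCLUSION}

The main theorem of \cite{zll} follows from one estimate for a single subset, the triangle inequality and a union bound. The model and parameter statements hold on the same event, with or without contamination. Inequality \eqref{model} also gives more than was claimed: for fixed $\alpha$ and large $s$, the tolerance $C_\alpha\delta$ can be replaced by a constant multiple of $e^{-s\varepsilon_s^2}$ with no increase in the error probability.

\section{APPENDIX}

\noindent\textbf{Proof of Theorem \ref{thm single}.}

We apply the assumptions at an index $m\geq s$ to a sample of size $s$, and write $u=u_m$. The choice $m=s$ is used everywhere except in the last paragraph. Note that $s\varepsilon_m^2\leq u$ and $2e^{-u}\leq1/u$.

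\emph{The denominator.}
Let $g=\int\ell_\theta\,\Pi(\mathrm d\theta\mid B_m)$. By Fubini's theorem and Jensen's inequality, $P_0g\leq\varepsilon_m^2$ and $P_0g^2\leq\varepsilon_m^2$. Thus $\sum_{i\leq s}g(Z_i)$ has mean and variance at most $u$. By Chebyshev's inequality it is at most $2u$ with probability at least $1-1/u$. In that case Jensen's inequality and (A3) give
\begin{equation}
I_s(\mathcal S)\geq\Pi(B_m)\,e^{-\sum_{i\leq s}g(Z_i)}\geq e^{-(C+2)u}.\label{denominator}
\end{equation}

The next two arguments are alternatives. The first suffices for \eqref{linmod}, and it uses neither (A1) nor (A2).

\emph{The numerator in the normal linear model.}
Take $m=s\geq2D+4$, $T^2=C+D+5+\lambda$ and $F=\{h>T\varepsilon_s\}$. Let $\hat\Lambda\geq1$ be the maximum of $\Lambda_s$ over all $(\beta,\sigma^2)$. Let $V$ be the least squares residual sum of squares divided by the true variance. Then
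\[
2\log\hat\Lambda=\sum_{i\leq s}(\xi_i^2-1)+s\log(s/V).
\]
Given the design, $V$ is chi-squared with at least $s-D$ degrees of freedom, so $E[1/V]\leq1/(s-D-2)$. The inequality $\log x\leq x-1$ now gives $E\log\hat\Lambda\leq D+2$. Also,
\[
E\int_F\Lambda_s^{1/2}\,\mathrm d\Pi=\int_F(1-h^2)^s\,\mathrm d\Pi\leq e^{-T^2u}.
\]
Apply Markov's inequality to both quantities. Except with probability $1/(2u)+e^{-u}\leq1/u$,
\[
I_s(F)\leq\hat\Lambda^{1/2}\int_F\Lambda_s^{1/2}\,\mathrm d\Pi\leq e^{(D+2)u}e^{-(T^2-1)u}=e^{-(C+2+\lambda)u}.
\]
Dividing by \eqref{denominator} proves the theorem for \eqref{linmod}.

\emph{The numerator for a general likelihood.}
Put $r=\sqrt{u/s}\geq\varepsilon_m$ and $F=\{h>(1+\sqrt{C+5})\,r\}$. By (A1), a maximal separated set provides a cover of $\mathcal S_m$ by at most $e^u$ closed Hellinger balls of radius $r/2$. Call their nonempty intersections with $F$ \emph{cells}. By concavity of the square root, any mixture $\bar p$ of densities from a cell stays in the corresponding ball. It is therefore within $r$ of a point of $F$, so $d_H(\bar p,p_0)^2\geq(C+5)r^2$.

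For a cell $A$ we have $I_t(A)=I_{t-1}(A)\,\bar p(Z_t)/p_0(Z_t)$, where $\bar p$ is the mixture over $A$ with weights proportional to $\Lambda_{t-1}\,\mathrm d\Pi$. (If $I_{t-1}(A)=0$, any mixture will do.) Hence
\[
E\big[\sqrt{I_t(A)}\,\big|\,Z_1,\ldots,Z_{t-1}\big]=\sqrt{I_{t-1}(A)}\int\sqrt{\bar p\,p_0}\leq e^{-(C+5)r^2}\sqrt{I_{t-1}(A)},
\]
and so $E\sqrt{I_s(A)}\leq e^{-(C+5)u}$. Define
\[
W=I_s(\mathcal S\setminus\mathcal S_m)+\sum_{\text{cells }A}\sqrt{I_s(A)}.
\]
Since $E\Lambda_s(\theta)\leq1$, assumption (A2) gives $EW\leq2e^{-(C+4)u}$. Thus $W\leq e^{-(C+3)u}$ except with probability $2e^{-u}\leq1/u$. The posterior probability of each cell is at most its own square root. Together with \eqref{denominator}, this gives, with probability at least $1-2/u$,
\begin{equation}
\Pi(F\mid Z_1,\ldots,Z_s)\leq\frac{I_s(\mathcal S\setminus\mathcal S_m)}{I_s(\mathcal S)}+\sum_A\sqrt{\frac{I_s(A)}{I_s(\mathcal S)}}\leq e^{(C+2)u}W\leq e^{-u}.\label{general}
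\end{equation}
Taking $m=s$ proves the theorem for $\lambda=1$.

If $\lambda>1$ and $\varepsilon_{n+1}=O(\varepsilon_n)$, take instead the least $m>s$ with $u_m\geq\lambda u_s$. Then $u_m=O(u_{m-1})=O(u_s)$, so $r=O(\varepsilon_s)$, and \eqref{general} again gives \eqref{good}.\hfill$\square$

\begin{lemma}[cf.\ \cite{minsker15,hs}]\label{lemma median}
Let $x_*$ be a geometric median of $x_1,\ldots,x_R$ in a metric space, and let $\eta>0$. If at least $(1/2+\eta)R$ of the $x_j$ lie within $r$ of a point $z$, then $d(x_*,z)\leq r/\eta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lemma median}.}

Let $\Delta=d(x_*,z)$. The difference $d(x_*,x_j)-d(z,x_j)$ is at least $\Delta-2r$ when $d(z,x_j)\leq r$, and at least $-\Delta$ otherwise. Since $x_*$ is a minimizer, summing over $j$ gives $0\geq2\eta R\Delta-2Rr$.\hfill$\square$

\medskip
\noindent\textbf{Regularity cannot be dropped from Result 3.}

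This example is not used in the proofs. It follows the idea of \cite{bsw} that many densities far from the truth can have average likelihood close to one.

Let $p_0$ be uniform on $[0,1]$, and let $p_i=1+r_i$ for $i\geq1$, where the $r_i$ are the Rademacher functions. Let $M_2=\{p_1\}$, and let $M_1$ consist of the other densities. All pairwise Hellinger distances exceed $1/2$. So (A4) holds, and the kernel $k(\theta,\theta')=\mathbf 1\{\theta=\theta'\}$ satisfies the first condition in \eqref{kernel} with $\gamma=1$ and $\tilde C=1/3$.

Put $s_0=2$ and $s_j=2^{40s_{j-1}}$. Divide $p_2,p_3,\ldots$ into groups $H_1,H_2,\ldots$ with $|H_j|=4^{s_j}$. The prior gives mass $1/2$ to $p_0$, spreads mass $w_j=e^{-12s_{j-1}}$ evenly over $H_j$, and gives the remainder to $p_1$. Given $n$, take the least $j\geq1$ with $n<s_j^2$, and set
\[
u_n=2s_{j-1},\qquad\mathcal S_n=\{p_0,p_1\}\cup H_1\cup\cdots\cup H_{j-1}.
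\]
Then $u_n\to\infty$ and $u_n/n\to0$. Since $|\mathcal S_n|\leq2\cdot4^{s_{j-1}}\leq e^{u_n}$ and $\Pi(\mathcal S\setminus\mathcal S_n)\leq2w_j\leq e^{-5u_n}$, assumptions (A1)--(A3) hold with $C=1$. Since $\varepsilon_n\geq1/s_j\geq e^{-14u_n}$, the second condition in \eqref{kernel} holds with $\tilde K=28$. The additional hypothesis of \cite{zll}, namely $\tilde q=1/(Cu_n)+4e^{-\tilde Ku_n/2}<1/2$, holds as well.

Take $R=1$, $\nu=0$ and $s=s_j$. The $4^s$ likelihoods of the members of $H_j$ are independent, with mean $1$ and variance at most $2^s$. Their average is therefore at least $1/2$ with probability tending to one as $j\to\infty$. On that event,
\[
\|\mu_*-\delta_0\|_{\mathcal F_k}\geq1-\mu_1(\{p_0\})\geq\frac{w_j}{1+w_j}.
\]
But $\varepsilon_s=\sqrt{2s_{j-1}}\,2^{-20s_{j-1}}=o(w_j)$. For any fixed $\alpha$ and $\tilde T$, the probability in Result 3 thus tends to zero, while the lower bound stated in \cite{zll} tends to one.

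\end{document}
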